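# Parallel Decoding of Span-Based Constituency Parsers: Nearly Tight Black-Box Bounds and a Speedup from Dynamic Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

The span-based parser of Cross and Huang (2016) makes $4n-2$ decisions in sequence on a sentence of $n$ words. Each decision depends on at most three word boundaries, so the network can be evaluated ahead of time and in parallel. We determine, up to logarithmic factors, how much this can save when the network is a black box that may compute any function of those boundaries. With $r\le n$ rounds, $O(n^3/r^2)$ evaluations suffice and $\Omega(n^3/(r^2\log^6 n))$ are necessary in the worst case. The lower bound holds even for randomized decoders that need only a constant expected $F_1$ against the greedy parser's own output. We also show that $O(n)$ evaluations force $\Omega(n)$ rounds. In contrast, a network that agrees everywhere with the dynamic oracle, with ties broken toward combining, can be decoded exactly in $O(\log n)$ rounds with $O(n\log n)$ evaluations.

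## 1 Introduction

Greedy transition parsers are attractive because they do little work. On parallel hardware, however, their running time depends mainly on how many network calls must wait for one another. A parser that does linear work in a linear number of dependent steps leaves most of that hardware idle.

The structure-label parser of Cross and Huang (2016) looks well placed to avoid this. Its stack holds only word boundaries, its encoder runs once per sentence, and its classifier reads just the top three boundaries. Any decision can therefore be computed before the parser reaches it. Evaluating all $\Theta(n^3)$ triples takes one round, while following the parser takes $\Theta(n)$ rounds and $\Theta(n)$ evaluations. One might hope for an algorithm with few rounds and nearly linear work.

We show that no such algorithm exists if the classifier is an arbitrary black box. Evaluating every triple near the top of the stack is optimal up to logarithmic factors, for every number of rounds. Dividing the number of rounds by $s$ multiplies the work by about $s^2$.

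The picture changes for classifiers that have learned the dynamic oracle. That oracle was designed to improve accuracy after mistakes. Its answers away from the gold path also tell a decoder where each constituent ends, which permits binary search.

Our contributions are the following. All lower bounds are worst-case bounds in the black-box model of Section 2.

- An exact decoder with $r\le n$ rounds and $O(n^3/r^2)$ evaluations (Section 2).
- A lower bound of $\Omega(n^2/r)$ evaluations, so that linear work requires linearly many rounds (Section 3).
- A lower bound of $\Omega(n^3/(r^2\log^6 n))$ evaluations, which is our main result. Both lower bounds allow randomization and any constant expected $F_1$ against the greedy output (Section 4).
- An exact decoder with $O(\log n)$ rounds of $O(n)$ evaluations for classifiers that match the dynamic oracle with ties broken toward combining. Matching the static oracle gives no such gain for exact decoding (Section 5).

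## 2 Parsing System

Fix a sentence of $n$ words, with boundaries $0,\dots,n$. The stack is an increasing list of boundaries, initially $[0]$. There are two structural actions. The action $\mathsf{sh}$ appends $j+1$ to a stack ending in $j$, and $\mathsf{comb}$ deletes the second-to-last entry.

After each structural action, the parser either labels the span between the last two entries or chooses $\mathsf{nolabel}$. It must shift when the stack has fewer than three entries, and it must combine when the last entry is $n$. It stops at $[0,n]$ after $2n-1$ structural actions.

Once the encoder has run, the features of Cross and Huang are determined by the last three entries for a structural action, and by the last two for a label action.

**Definition 1 (scorer).** A scorer $\pi$ assigns an action $\pi(i,k,j)\in\{\mathsf{sh},\mathsf{comb}\}$ to each triple $0\le i<k<j<n$. It assigns a label or $\mathsf{nolabel}$ to each span $(i,j)$, and a label to $(0,n)$. We write $t(\pi)$ for the set of brackets produced by following $\pi$.

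**Definition 2 (decoder).** A decoder is a randomized algorithm that accesses $\pi$ only by evaluating it on triples and spans. In each *round* it submits a batch of evaluations and then receives their answers. Other computation is free. It outputs a set of brackets $\hat t$.

The decoder is *exact* if always $\hat t=t(\pi)$. It is *$\varepsilon$-faithful* if, for every $\pi$,
$$\mathbb E[F_1]\ge\varepsilon,\qquad F_1=\frac{2\,|\hat t\cap t(\pi)|}{|\hat t|+|t(\pi)|}.$$

We write $r$ for the worst-case number of rounds and $W$ for the worst-case total number of evaluations. Throughout, $\varepsilon\in(0,1]$ is fixed, hidden constants may depend on it, and $n$ is sufficiently large. Logarithms are to base 2, and $[\ell]=\{0,\dots,\ell-1\}$.

Returning numerical scores would not help a decoder, since our hard scorers can give one fixed score to every chosen action and another to every rejected action. Every scorer is also computable by one hidden ReLU layer on span differences, if the boundary vectors are distinct and the layer may have $O(n^3)$ units. To see this, project the feature vectors injectively onto a line and interpolate. Our lower bounds make no claim about networks of fixed width, or about decoders that inspect the weights.

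**Theorem 1 (window decoding).** *For $1\le r\le n$ there is an exact decoder with $r$ rounds and $O(n^3/r^2)$ evaluations. If $\pi(i,k,j)$ is known not to depend on $i$, then $O(n^2/r)$ evaluations suffice.*

*Proof.* Let $h=\lceil(2n-1)/r\rceil$. The next $h$ structural actions and their label actions involve only the last $h+2$ stack entries and the next $h$ boundaries. Evaluate all $O(h^3)$ triples and pairs among these in one round, and then simulate those actions. Repeating this $r$ times finishes the parse. If $i$ is irrelevant, $O(h^2)$ evaluations per round are enough. ∎

## 3 Hidden Chains

We first make the parser follow pointers that are expensive to find. This gives a simple lower bound and the tools for the main one. Both proofs use a distribution over scorers, so we may fix the decoder's coins and treat it as deterministic.

### 3.1 Preliminaries and Notation

**Definition 3 (jump scorer).** Fix $1\le N\le n-2$, and call $1,\dots,N$ the *rungs*. Let $J(a,j)\in\{j+1,\dots,n\}$ be given for $a\le N<j<n$, with $J(a,j)=n$ unless stated otherwise. Let $D$ be a set of pairs $(a,j)$ with $1\le a\le N<j<n$. The jump scorer sets $\pi(i,k,j)=\mathsf{comb}$ exactly when

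- $(k,j)\in D$, or
- $i\le N<k$ and $j=J(i,k)$, or
- $N<i$.

For $j>N$, write $\langle a,j\rangle$ for the stack $[0,1,\dots,a,j]$.

**Lemma 1.** *The parser reaches $\langle N,N+1\rangle$. From $\langle a,j\rangle$ with $a\ge1$ and $j<n$, it moves to $\langle a-1,j\rangle$ if $(a,j)\in D$, and to $\langle a,J(a,j)\rangle$ otherwise. Spans created strictly between these stacks start to the right of $N$.*

*Proof.* Every triple ending at or before $N$ yields $\mathsf{sh}$, which gives the first claim. At $\langle a,j\rangle$ the parser combines if $(a,j)\in D$. Otherwise it shifts to $[0,\dots,a,j,j+1]$. From $[0,\dots,a,j,k]$ with $k<J(a,j)$, it shifts and combines, which replaces $k$ by $k+1$. At $k=J(a,j)$ it combines. ∎

**Definition 4 (chain).** A chain is a sequence of independent uniformly random permutations $\varphi_u$ of $[\ell_u]$, for $u=1,\dots,U$, where $\ell_1\le\dots\le\ell_U$. We call $\varphi_u$ a *layer* of *width* $\ell_u$. The *path* is $v_0=0$, $v_u=\varphi_u(v_{u-1})$. The *path edge* of layer $u$ is $(v_{u-1},v_u)$.

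To place a chain on rung $a$, take consecutive intervals $Z_0,\dots,Z_U$ of boundaries between $N+1$ and $n-1$, with $|Z_0|=1$ and $|Z_u|=\ell_u$. Writing $Z[v]$ for the element of $Z$ with index $v$, counted from zero, set
$$J(a,Z_{u-1}[v])=Z_u[\varphi_u(v)].$$
The only evaluations that depend on $\varphi_u$ are the triples $(a,Z_{u-1}[v],Z_u[w])$. Each asks whether $\varphi_u(v)=w$. We call it a *probe* of row $v$ and column $w$.

### 3.2 The Referee

To track what the decoder may know, we introduce a *referee*. It exists only in the analysis and does not affect the decoder. It processes the probes of each round one at a time, **from right to left** in the sentence, so later layers come first.

For each permutation, the referee keeps a *record* of *revealed* edges and *excluded* pairs, the latter known not to be edges. A row or column is *free* if it contains no revealed edge. A record of width $\ell$ is *complete* if all edges are revealed. It is *sparse* if fewer than $\ell/2$ edges are revealed and every free row and column contains fewer than $\ell/8$ excluded pairs.

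**Lemma 2 (switching).** *Let $\varphi$ be uniform among the permutations that agree with a sparse record of width $\ell$. If $(v,w)$ is not a revealed edge, then $\Pr[\varphi(v)=w]\le4/\ell$.*

*Proof.* Take an agreeing $\varphi$ with $\varphi(v)=w$. For at least $\ell/2-2\ell/8=\ell/4$ free rows $v'$, neither $(v,\varphi(v'))$ nor $(v',w)$ is excluded. Swapping the values at $v$ and any such $v'$ gives an agreeing permutation $\varphi'$. The pair $(\varphi,v')$ can be recovered from $\varphi'$, because $v'=\varphi'^{-1}(w)$. ∎

The referee handles a probe $(v,w)$ to a layer of width $\ell$ by two rules.

1. If row $v$ is free and has now been probed at least $\ell/8$ times, reveal its edge. Then do the same for column $w$.
2. If both are still free, reveal $(v,w)$ if it is an edge, and exclude it otherwise.

In Section 4 the referee will also make *traces*, each of which reveals the edge in a chosen free column. Traces and reveals under rules 1 and 2 are called *single reveals*. Whenever a single reveal brings the number of revealed edges to at least $\ell/2$, the referee reveals all remaining edges at once. We call this a *flood*.

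Before each operation, therefore, every layer record is sparse or complete. After a probe is processed, the record determines its answer.

The *history* is the sequence of additions to the records. It determines everything the decoder and referee do, and each addition constrains one layer. Hence, given the history, the layers are independent, and each is uniform among the permutations that agree with its record. We call this the *product property*.

Since $v_{u-1}$ depends only on earlier layers, Lemma 2 gives
$$\Pr[v_u=w\mid\text{history}]\le4/\ell_u\quad\text{for every free column }w\text{ of layer }u.\tag{1}$$

**Definition 5 (informed and blind).** A reveal of the path edge in a layer of width $\ell$ is *informed* if all of the following hold:

- it is made by rule 1 or 2;
- $\ell>1$;
- the path edges of all earlier layers of width at least $\ell/2$ are already revealed.

Any other single reveal or flood that reveals a path edge is *blind*.

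Because probes are processed from right to left, **two layers of equal width in one chain never have informed reveals in the same round**. Blind reveals are not limited in this way, but they are expensive.

**Lemma 3 (cost of blind reveals).** *Suppose a layer of width $\ell$ is* watched *from the start until a moment between two probes that is determined by the history. Let $q$ and $x$ count its probes and traces while it is watched. Its path edge is revealed blindly during this time with probability at most*
$$200\,\mathbb E[q]/\ell^2+10\,\mathbb E[x]/\ell .$$

*Proof.* Let $R$ count the single reveals in this layer while it is watched. Rule 1 makes at most $16q/\ell$ of them. By Lemma 2, rule 2 makes at most $4\mathbb E[q]/\ell$ in expectation. So $\mathbb E[R]\le20\,\mathbb E[q]/\ell+\mathbb E[x]$.

A flood requires $R\ge\ell/2$, so it has probability at most $2\mathbb E[R]/\ell$. It remains to show that each single reveal is a blind reveal of the path edge with conditional probability at most $8/\ell$. This is trivial for $\ell=1$. For a reveal in a chosen free column it follows from (1).

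Otherwise the reveal is in a row $v$ that is known beforehand. Given the history, whether it occurs depends only on the current layer. Follow revealed edges backward from $v$ through the earlier layers of width at least $\ell/2$. There are three cases.

- We reach a value outside the range of the preceding layer. Then $v$ is not on the path.
- We pass through all these layers. Then $v$ is off the path or the reveal is informed.
- We stop at a free column. By (1), $v$ is on the path with probability at most $8/\ell$, independently of the current layer. ∎

### 3.3 A Quadratic Lower Bound

**Theorem 2.** *Every $\varepsilon$-faithful decoder with $1\le r\le n$ rounds makes $\Omega(n^2/r)$ evaluations.*

*Proof.* Let $N=1$, $D=\emptyset$, $S=\lceil12r/\varepsilon\rceil$ and $m=\lfloor(n-3)/S\rfloor$. Assume first that $r\le\delta n$, where $\delta=\delta(\varepsilon)>0$ is small enough that $m\ge32/\varepsilon$.

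Place a chain of $S$ layers of width $m$ on rung 1, with $Z_0=\{2\}$. Label $(0,n)$ and all spans $(1,j)$ with $j\in Z_1\cup\dots\cup Z_S$, and no others. By Lemma 1, $t(\pi)$ consists of the root and the $S$ brackets $(1,Z_u[v_u])$.

Let $K$ be the number of path edges revealed by the end. At most $r$ reveals are informed, so Lemma 3 gives $\mathbb E[K]\le r+200W/m^2$.

Call an output bracket $(1,Z_u[w])$ *lucky* if it is correct although some path edge in layers $1,\dots,u$ is unrevealed. Following revealed edges backward from $w$ and applying (1) shows that, given the final history, each output bracket is lucky with probability at most $4/m$. At most $K+2$ other brackets are correct. Bounding the denominator of $F_1$ below by $S$ for these, and by $|\hat t|$ for the lucky ones, gives
$$\mathbb E[F_1]\le\frac{2(\mathbb E[K]+2)}{S}+\frac8m.\tag{2}$$
Thus $\varepsilon\le\varepsilon/2+400W/(Sm^2)+\varepsilon/4$, and $W=\Omega(Sm^2)=\Omega(n^2/r)$.

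If $r>\delta n$, it suffices to show $W=\Omega(n)$. Either $W\ge\lfloor\delta n\rfloor$, or the decoder has at most $\lfloor\delta n\rfloor$ nonempty rounds and the first case applies. ∎

## 4 The Main Lower Bound

Theorem 2 uses one rung, so it never exploits the third boundary $i$. To gain another factor of about $n/r$, we place chains on many rungs and hide which ones the parser will use.

Informally, the sentence has about $r$ stages, each of length about $m\approx n/r$. A stage has many cells, and the parser visits only one of them. A decoder that starts $d$ rounds early needs about $m^2/d$ evaluations to work through one cell. At that time, the right cell is hidden among about $dm$ candidates. Getting ahead by one stage therefore costs about $m^3$, whatever $d$ the decoder chooses.

### 4.1 Construction

Let $L=\lceil10\log n\rceil$. Let $S$ and $m=2^G$ be powers of two with $m\ge8L$ and $mSL\le n$. All random choices below are independent.

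**Cells.** Each *stage* $s=1,\dots,S$ has $M=mS$ *cells*, indexed by $[M]$. Each cell $c$ has its own chain. For $g=G,G-1,\dots,0$, in that order, the chain has $2^g$ layers of width $m/2^g$, which form *scale* $g$. The last vertex of its path is the *key* $e(c)\in[m]$.

**Boxes.** The cells of a stage are divided into *boxes* of $m$ consecutive cells. Each box has a uniformly random bijection $\Phi$ from its cells to its *outputs* $[m]$, called its *exit permutation*.

**Wirings.** Let $b_s=m2^{\nu}$, where $2^\nu$ is the largest power of two dividing $s$. Divide $[M]$ into consecutive blocks of size $b_s$. The *wiring* $\tau_s$ permutes each block uniformly at random. Output $y$ of the box containing $c$ is wired to cell $\tau_s(m\lfloor c/m\rfloor+y)$ of the next stage.

**True cells.** The *true cells* are
$$c_1=M-1,\qquad c_{s+1}=\tau_s\bigl(m\lfloor c_s/m\rfloor+\Phi(c_s)\bigr).$$
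A box is *true* if it contains a true cell.

We now encode this in a jump scorer. Set $A_{S+1}=1$, $A_s=A_{s+1}+b_s$ and $N=A_1+M-1$. Cell $c$ of stage $s$ uses rung $a=A_s+c$.

The stages occupy consecutive intervals of boundaries, starting at $N+1$. Stage $s$ consists of zones $Z_0,\dots,Z_U$, then an *exit zone* $Y$ of size $m$, and then an *address zone* $X$ of size $2b_s$. Its chains share the zones $Z_u$, each on its own rung. For the rung $a$ of cell $c$, also set
$$J(a,Z_U[e(c)])=Y[\Phi(c)],$$
$$J(a,Y[y])=X[a'\bmod2b_s],\quad\text{where }a'=A_{s+1}+\tau_s(m\lfloor c/m\rfloor+y).$$

For every rung $a$, put $(a,X[x])$ in $D$ exactly when $a\not\equiv x\pmod{2b_s}$. Let $J(a,X[x])$ be the first boundary of the next stage, or $n$ if $s=S$. Label $(0,n)$ and all spans from a rung to an exit zone, and no others.

**Lemma 4.** *The construction fits in $n$ words. The tree $t(\pi)$ consists of the root and, for each stage $s$, the bracket $(A_s+c_s,\,Y[\Phi(c_s)])$.*

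*Proof.* We have $\sum_sb_s=mS(1+\frac12\log S)$. The last boundary used is therefore
$$M+3\sum_sb_s+S\bigl(1+m(G+2)\bigr)\le mS\bigl(7+\tfrac32\log n\bigr)<n.$$

By Lemma 1 and induction, the parser enters stage $s$ on rung $a=A_s+c_s$. It follows the path of that cell, jumps to $Y[\Phi(c_s)]$, and then jumps to $X[a'\bmod2b_s]$ with $a'=A_{s+1}+c_{s+1}$.

The cells $c_s$ and $c_{s+1}$ lie in one block of size $b_s$. Hence $a-a'=b_s+c_s-c_{s+1}$ lies between $1$ and $2b_s-1$, and the parser pops rungs until it reaches exactly $a'$. ∎

Once the wirings are fixed, only two kinds of evaluation depend on the remaining randomness. One is a probe to a layer. The other is an *exit probe* $(c,v,y)$, the triple $(a,Z_U[v],Y[y])$, which asks whether both $v=e(c)$ and $y=\Phi(c)$.

### 4.2 Opening Cells

The referee handles probes to layers as before. It also keeps a record for each exit permutation, with cells as rows and outputs as columns.

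All cells begin *closed*. To *open* a cell is to reveal its edge in the box record and complete all its layer records. These completions are not counted as reveals in Definition 5. Whenever at least half the cells of a box are open, the referee opens the rest.

To *test* a value $v$ in a cell, the referee follows edges backward from column $v$ of the last layer, making a trace whenever the current column is free. The test fails if it reaches a value outside the range of the preceding layer. It succeeds if it reaches $v_0$. Thus it succeeds exactly when $v=e(c)$, and it makes at most one trace per layer.

An exit probe $(c,v,y)$ to an open cell needs no action. If $c$ is closed, the referee does the following.

1. It *flags* the probe with probability $\eta=8L/m$, using a fresh coin.
2. If the probe is flagged or $\Phi(c)=y$, it tests $v$.
3. If the test succeeds, it opens $c$ and the cell of the same box whose output is $y$.
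4. If $v=e(c)$ but no test was made, it excludes $(c,y)$ in the box record.

Finally, **at the end of each round it opens the first closed true cell**, if there is one.

**Definition 6 (lead).** At any moment, $\mathit{lead}(s)$ is the number of stages before $s$ whose true cell is closed.

The lead never increases. Processing a probe in stage $s$ does not change $\mathit{lead}(s)$.

We will view this one process in two ways.

**The inner view** fixes all wirings and exit permutations. Its history consists of the flags and the additions to layer records. An exit probe to a closed cell is either tested or has $y\ne\Phi(c)$. So this history determines all answers, tests and openings. The layers therefore have the product property, and Lemma 3 applies. In this view the true cells and the leads are known.

**The outer view** fixes all wirings and layers, and hence all keys. Its history consists of the flags and the additions to box records. An exit probe with $v\ne e(c)$ has a negative answer and opens nothing. It may cause a test, but the resulting layer records affect no answer or opening. An exit probe with $v=e(c)$ is answered by the updated box record. The first closed true cell is found by following revealed edges from $c_1$.

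The outer history therefore determines all answers and openings, and each addition constrains one box. So in this view the exit permutations have the product property.

### 4.3 Correctness

We first show that the outputs of a box spread out over later stages. An output *leads to* a later box if following wirings and exit permutations from it arrives there.

Let $P_s$ be the event that the following holds for all stages $p<p'\le s$, all boxes $\beta$ of stage $p$, and all boxes $\beta'$ of stage $p'$:
$$\text{at most }\ \frac{Lm}{\min(p'-p,\,m)}\ \text{ outputs of }\beta\text{ lead to }\beta'.\tag{3}$$
Given the wirings, (3) depends only on the exit permutations strictly between stages $p$ and $p'$.

**Lemma 5.** *With probability at least $1-n^{-5}$, the event $P_S$ holds and every box record is sparse or complete between any two probes.*

*Proof.* Fix $\beta,\beta'$ and let $\Delta=p'-p$. Some $z\in\{p,\dots,p'-1\}$ is divisible by a power of two greater than $\Delta/2$, so $m/b_z<2/\Delta$.

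Condition on every permutation except $\tau_z$. The outputs of $\beta$ reach a fixed set of $m$ inputs of $\tau_z$, and a fixed set of $m$ values of $\tau_z$ leads to $\beta'$. Any $k$ given inputs all map into the latter set with probability at most $(m/b_z)^k$. For $k=\lceil Lm/\min(\Delta,m)\rceil\ge L$, condition (3) thus fails with probability at most
$$\binom mk\Bigl(\frac2\Delta\Bigr)^k\le\Bigl(\frac{2\mathrm em}{k\Delta}\Bigr)^k\le\Bigl(\frac{2\mathrm e}{L}\Bigr)^k\le2^{-L}\le n^{-10}.$$
There are at most $S^4\le n^4$ pairs of boxes.

Next, consider a row or column of a box record. Each exclusion in it comes from an exit probe to a closed cell with the correct key. Had that probe been flagged, the row and column would have ceased to be free. So it collects $m/8$ exclusions while free with probability at most $(1-\eta)^{m/8}\le\mathrm e^{-L}$. There are $2mS^2\le n^2$ rows and columns. A union bound finishes the proof. ∎

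The next lemma says that a probe made far ahead rarely lands in the right place.

**Lemma 6 (true cells are hidden).** *Condition on an outer history in which every box record is sparse or complete. For any cell $c$ of stage $s$ and any real $d\in[\frac12,m]$:*

1. $\Pr[c\text{ is true},\ \mathit{lead}(s)\ge1]\le4/m$;
2. $\Pr[\text{the box of }c\text{ is true},\ \mathit{lead}(s)\ge d,\ P_s]\le4L/d$;
3. $\Pr[c\text{ is true},\ \mathit{lead}(s)\ge d,\ P_s]\le32L/(dm)$.

*These events depend only on the exit permutations of stages before $s$.*

*Proof.* The last sentence follows from the definitions. Let the first closed true cell lie in box $\beta$ of stage $p$. It is determined by the history, and we may assume that it exists and that $p<s$.

Take any box $\beta'$ in a stage $p'$ with $p'-p\ge d$, and condition on all exit permutations except that of $\beta$. If (3) holds for $\beta,\beta'$, at most $Lm/d$ outputs lead to $\beta'$. By Lemma 2, the true cell takes each with probability at most $4/m$. Hence
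$$\Pr[\beta'\text{ is true and (3) holds for }\beta,\beta']\le4L/d.\tag{4}$$
Since $\mathit{lead}(s)\ge d$ implies $s-p\ge d$, this proves part 2.

For the other parts, follow wirings and revealed edges backward from $c$. If we reach stage 1, then $c$ can be true only with lead zero. Otherwise we stop at a free output $w$ of a box $\beta'$ in a stage $p'<s$.

Now $c$ is true exactly when $\beta'$ is true and its true cell has output $w$. Given the exit permutations of all stages before $p'$, Lemma 2 bounds the probability of this by $4/m$. This proves part 1, and part 3 for $d\le2$.

If $c$ is true, then $p'$ is the last stage before $s$ with a closed true cell. For $d>2$, a lead of at least $d$ therefore forces $p'-p\ge d-1\ge d/2$. Apply (4) with $d/2$ in place of $d$. Its event depends only on stages before $p'$, so we may multiply the resulting bound $8L/d$ by $4/m$. ∎

Call a successful test in stage $s$ *early* if $\mathit{lead}(s)\ge1$ when it is made. Each cell has at most one successful test, since the test opens it. We show that an early test requires many blind reveals at a large lead.

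**Lemma 7 (latency).** *If a cell of stage $s$ has an early test, then for some $g\in\{0,\dots,G\}$, at least $2^{g-1}$ of its path edges in scale $g$ were revealed blindly while $\mathit{lead}(s)\ge2^{g-1}$.*

*Proof.* Let the test occur in round $T$. When it finishes, and before the cell is opened, all path edges of the cell have been revealed. Let $T_h\le T$ be the round in which the last path edge of scale $h$ was revealed.

Let $g$ be the smallest scale in which at least half the path edges were revealed blindly. It exists because scale $G$ has width 1. If $g=0$ we are done, as the lead was at least 1 throughout.

For $1\le h<g$, scale $h$ has at least $2^{h-1}+1$ informed reveals. They occur in distinct rounds, and by Definition 5 none occurs before round $T_{h+1}$. So $T_{h+1}\le T_h-2^{h-1}$, and summing gives $T-T_g\ge2^{g-1}-1$.

A true cell before stage $s$ is still closed at the time of the test. Hence each of the end-of-round openings in rounds $T_g,\dots,T-1$ reduced $\mathit{lead}(s)$ by one. All reveals in scale $g$ therefore occurred at a lead of at least $1+T-T_g\ge2^{g-1}$. ∎

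Let $H_{\rm cell}$ count the early tests in true cells, and let $H_{\rm box}$ count those in all cells of true boxes. We bound both by combining the two views.

**Lemma 8.** $\mathbb E[H_{\rm cell}]=O(WL^3/m^3)$ *and* $\mathbb E[H_{\rm box}]=O(WL^3/m^2)$.

*Proof.* Let $\mathcal C$ be the set of true cells or the set of cells in true boxes, and let $H$ be the corresponding count. Put $\lambda=1/m$ in the first case and $\lambda=1$ in the second. Let $Q_g$ and $R_g$ count the probes and the tests made in cells of $\mathcal C$ while the lead of their stage is at least $2^{g-1}$.

In the inner view $\mathcal C$ is fixed. Watch each scale-$g$ layer of each cell of $\mathcal C$ while the lead of its stage is at least $2^{g-1}$. These layers have width $\ell=m/2^g$, and a test makes at most $2^g$ traces in them. By Lemma 3, the expected number of blind reveals in them while watched is at most
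$$200\,\mathbb E[Q_g]/\ell^2+10\cdot2^g\,\mathbb E[R_g]/\ell.$$
By Lemma 7, each early test accounts for $2^{g-1}$ such reveals for some $g$. Therefore
$$\mathbb E[H]\le\sum_{g=0}^G2^g\Bigl(\frac{400\,\mathbb E[Q_g]}{m^2}+\frac{20\,\mathbb E[R_g]}{m}\Bigr).\tag{5}$$

In the outer view, the next probe is determined by the history. By Lemmas 5 and 6 with $d=2^{g-1}$, each of the at most $W$ probes is counted in $Q_g$ with probability at most $64\lambda L/2^g+n^{-5}$.

A test also requires an exit probe to a closed cell $c$ that is flagged or has $\Phi(c)=y$. With sparse records, this has probability at most $\eta+4/m$. It depends only on a fresh coin and the box of $c$, so it is conditionally independent of the events in Lemma 6. Since $n^{-5}\le\lambda/(m2^g)$, we obtain
$$\mathbb E[Q_g]=O\Bigl(\frac{\lambda WL}{2^g}\Bigr),\qquad\mathbb E[R_g]=O\Bigl(\frac{\lambda WL^2}{2^gm}\Bigr).$$
Each of the $G+1\le L$ terms in (5) is thus $O(\lambda WL^2/m^2)$. ∎

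**Lemma 9.** *The number $K$ of true cells opened during $r$ rounds satisfies*
$$\mathbb E[K]\le2r+1+O(WL^3/m^3).$$

*Proof.* At most $r$ true cells are opened at the ends of rounds. Probes open at most one true cell per round at lead zero, because later stages are processed first. Every other opening of a true cell occurs at a positive lead, in one of three ways.

*By a successful test in the cell itself.* There are $H_{\rm cell}$ such openings.

*Because half its box is open.* No end-of-round opening has occurred in this box, since its true cell was closed. Each successful test directly opens at most two cells. So the box has had at least $m/4$ successful tests, all of them early. There are at most $4H_{\rm box}/m$ such openings.

*Because its output is $y$, and a flagged probe $(c,e(c),y)$ is made to another closed cell of its box.* Use the outer view just before such a probe, and condition also on the exit permutations of earlier stages. This fixes the lead and the true cell of the stage. If that cell is closed and the box record is sparse, its output is $y$ with probability at most $4/m$. Every such probe in a true box at a positive lead is an early test. So the expected number of these openings is at most $4\mathbb E[H_{\rm box}]/m+Sn^{-5}$, where the last term covers the failure of Lemma 5.

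Lemma 8 now gives the claim. ∎

We can now prove the main result.

**Theorem 3.** *Every $\varepsilon$-faithful decoder with $1\le r\le n$ rounds makes*
$$\Omega\!\left(\frac{n^3}{r^2\log^6n}\right)$$
*evaluations.*

*Proof.* For $r>n/\log^6n$ this follows from Theorem 2. Otherwise, let $S$ be the power of two with $20r/\varepsilon\le S<40r/\varepsilon$. Let $m$ be the largest power of two with $mSL\le n$. Then $m=\Theta(n/(r\log n))=\Omega(\log^5n)$, so $m\ge8L$ and the construction applies.

The output $\hat t$ is determined by the final outer history. Call one of its brackets *lucky* if it is the correct bracket of a stage whose final lead is positive. By Lemma 4, a bracket can be correct in this way only if the one cell identified by its endpoints is true. By part 1 of Lemma 6, it is lucky with probability at most $4/m$, provided the box records are sparse or complete.

At most $K+1$ stages have lead zero. Counting the root, at most $K+2$ correct brackets are not lucky. So (2) holds with an extra term $n^{-5}$, and Lemma 9 gives
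$$\varepsilon\le\frac{4r+6}{S}+O\Bigl(\frac{WL^3}{Sm^3}\Bigr)+\frac8m+n^{-5}.$$
The first term is at most $\varepsilon/2$, and the last two sum to at most $\varepsilon/4$. Hence $W=\Omega(Sm^3/L^3)=\Omega(n^3/(r^2\log^6n))$. ∎

**Corollary 1 (batch size).** *Suppose each round may contain at most $B$ evaluations, where $1\le B\le n^3$. Then $O(n/B^{1/3})$ rounds suffice for exact decoding, and $\Omega(n/(B^{1/3}\log^2n))$ rounds are necessary for $\varepsilon$-faithful decoding.*

*Proof.* For the upper bound, use windows of size $\Theta(B^{1/3})$ in Theorem 1, or follow the parser directly when $B$ is too small for one window. For the lower bound, we may assume $r\le n$ and substitute $W\le rB$ in Theorem 3. ∎

Theorems 1 and 3 together show that reading a second stack span costs a factor of $n/r$ in evaluations, up to logarithmic factors.

The lower bounds also cover sampling and search for the most probable derivation. Give the chosen actions probabilities so close to 1 that the greedy derivation has probability at least $1/2$. A decoder for either task is then $\frac12$-faithful.

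## 5 Dynamic Oracle

We now ask whether a well-trained scorer can be this hard to decode. The answer depends on which oracle it has learned.

The static oracle supervises only the steps of one gold derivation. Say that $\pi$ *matches the static oracle* if, for some gold tree, it takes the static oracle's action at every such step.

**Corollary 2.** *For exact decoders, the bounds of Theorems 2 and 3 hold even if the scorer is promised to match the static oracle.*

*Proof.* Change each hard scorer so that it labels every span. Its output is then a binary tree with $2n-1$ brackets. This tree has a unique derivation, so the scorer matches the static oracle for it. The original label decisions were fixed in advance, so an exact decoder for the changed scorers gives one for the originals by deleting brackets. ∎

The dynamic oracle supervises every configuration. Let $(k,j)$ be the top span. Let $(p,q)$ be the smallest gold bracket that strictly contains it and starts at a stack entry. The oracle of Cross and Huang (2016, Section 4.2) allows only $\mathsf{sh}$ if $p=k$, and allows $\mathsf{comb}$ otherwise. We break ties toward $\mathsf{comb}$, as their static oracle does.

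**Definition 7 (regular boundary).** A boundary $k$ is *regular* for $\pi$ if there is a threshold $\rho(k)\in\{k+1,\dots,n\}$ such that, for all $i<k<j<n$,
$$\pi(i,k,j)=\mathsf{sh}\iff j<\rho(k).$$

**Lemma 10.** *Fix any distribution over gold trees for the sentence. Suppose $\pi$ shifts exactly when the dynamic oracle, with ties broken toward $\mathsf{comb}$, shifts with probability greater than $1/2$. Then every boundary is regular.*

*Proof.* The gold brackets containing $(k,j)$ are nested. So $p=k$ exactly when the gold tree has a bracket $(k,q')$ with $q'>j$. The probability of this event does not depend on $i$ and does not increase with $j$. ∎

The lemma covers a scorer that copies the oracle for a single gold tree. It also covers the minimizer of the expected log loss against the oracle, when training configurations are sampled independently of the gold tree given the sentence and cover every triple. Our last decoder exploits regularity where it holds and remains exact where it fails.

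**Theorem 4.** *There is an exact decoder that, on any scorer with $I$ irregular boundaries, uses at most $\lceil\log n\rceil+2I+1$ rounds of at most $4n$ evaluations each. It need not know $I$.*

*Proof.* For all $k$ in parallel, run a binary search over $j$ using $\pi(0,k,j)$. After $\lceil\log n\rceil$ rounds this gives guesses $\hat\rho(k)$, which are correct at regular boundaries.

Maintain a verified prefix of the derivation, initially empty. Extend it to a complete draft by shifting at $(i,k,j)$ exactly when $j<\hat\rho(k)$. In one round, evaluate every triple and span that the draft uses. If all its structural actions are confirmed, output it with the labels just obtained.

Otherwise, let $(i,k,j)$ be the first disagreement. It lies on the true derivation, and $k$ is irregular. Extend the verified prefix through the true action there. If that action is $\mathsf{sh}$, also set $\hat\rho(k)=n$. Then draft again.

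If the true action was $\mathsf{comb}$, then $k$ has left the stack for good. If it was $\mathsf{sh}$, any later disagreement at $k$ has true action $\mathsf{comb}$. Each irregular boundary therefore causes at most two failed drafts. ∎

With $O(n\log n)$ evaluations, a scorer that matches the dynamic oracle can thus be decoded exactly in $O(\log n)$ rounds. By Corollary 2, the same budget requires $\Omega(n/\log n)$ rounds in the worst case if the scorer is only known to match the static oracle.

## 6 Related Work

Small feature sets have been used to make exact or approximate search cheaper (Shi et al., 2017; Hong and Huang, 2018). The latter work scores only the top span. Dynamic oracles originate with Goldberg and Nivre (2012), and later constituency oracles include those of Fried and Klein (2018) and Fernández-González and Gómez-Rodríguez (2018). These papers concern accuracy and sequential running time. We know of no earlier lower bound on the parallel evaluations needed by this parser, nor of a connection between dynamic oracles and parallel decoding.

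Deterministic context-free languages can be recognized in logarithmic parallel time with polynomially many processors (Klein and Reif, 1988; Dymond and Ruzzo, 2000). Operator-precedence grammars support practical parallel parsing (Barenghi et al., 2015). In those settings the grammar is known, whereas our decoder must discover the decisions by evaluation.

The closest recent work is on speculative decoding (Stern et al., 2018; Leviathan et al., 2023), from which Theorem 4 takes the idea of drafting and verifying. Pankratov and Alistarh (2025) bound the speedup from batches of size $B$ by $O(\log B)$, for deterministic drafters and next-token distributions that are i.i.d. across prefixes. Hellerstein (2026) proves tradeoffs between depth and width for random constraint chains. Anari et al. (2024) bound the rounds needed for sampling from conditional marginals. Our setting differs because the same triple can be reached by many histories and can be evaluated without supplying any of them. This permits a polynomial speedup and rules out arguments based on counting prefixes.

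Counting queries in rounds goes back to Valiant (1975). Our chains are a form of pointer chasing (Nisan and Wigderson, 1993), and their role resembles that of time-lock puzzles (Mahmoody et al., 2011). Lemma 2 is a standard switching argument. The new ingredients are the chains of growing width, the wiring across scales, and their encoding in a stack that exposes only three boundaries.

## 7 Conclusion and Future Work

For arbitrary black-box scorers, decoding the structure-label parser in $r$ rounds takes $n^3/r^2$ evaluations up to logarithmic factors, even when only a constant $F_1$ against its output is required. Substantially faster decoding must use more information about the scorer. Agreement with the dynamic oracle is one such source of information, and it reduces the number of rounds to $O(\log n)$ with nearly linear work.

Several questions remain. We have not closed the $\log^6n$ gap, and we do not know the tradeoff for scorers that read three or more spans. It would also be useful to prove a similar bound for narrow networks. Finally, we have not measured how many boundaries are irregular in trained parsers. Theorem 4 suggests that a training penalty on irregular boundaries could lower decoding latency.

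## References

N. Anari, R. Gao, and A. Rubinstein. 2024. Parallel sampling via counting. In *STOC*.

A. Barenghi, S. Crespi Reghizzi, D. Mandrioli, F. Panella, and M. Pradella. 2015. Parallel parsing made practical. *Science of Computer Programming*, 112.

J. Cross and L. Huang. 2016. Span-based constituency parsing with a structure-label system and provably optimal dynamic oracles. In *EMNLP*. arXiv:1612.06475.

P. Dymond and W. Ruzzo. 2000. Parallel RAMs with owned global memory and deterministic context-free language recognition. *Journal of the ACM*, 47(1).

D. Fernández-González and C. Gómez-Rodríguez. 2018. Dynamic oracles for top-down and in-order shift-reduce constituent parsing. In *EMNLP*. arXiv:1810.10882.

D. Fried and D. Klein. 2018. Policy gradient as a proxy for dynamic oracles in constituency parsing. In *ACL*. arXiv:1806.03290.

Y. Goldberg and J. Nivre. 2012. A dynamic oracle for arc-eager dependency parsing. In *COLING*.

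J. M. Hellerstein. 2026. On the complexity of determinations. arXiv:2603.28031.

J. Hong and L. Huang. 2018. Linear-time constituency parsing with RNNs and dynamic programming. In *ACL*. arXiv:1805.06995.

P. Klein and J. Reif. 1988. Parallel time $O(\log n)$ acceptance of deterministic CFLs on an exclusive-write P-RAM. *SIAM Journal on Computing*, 17(3).

Y. Leviathan, M. Kalman, and Y. Matias. 2023. Fast inference from transformers via speculative decoding. In *ICML*.

M. Mahmoody, T. Moran, and S. Vadhan. 2011. Time-lock puzzles in the random oracle model. In *CRYPTO*.

N. Nisan and A. Wigderson. 1993. Rounds in communication complexity revisited. *SIAM Journal on Computing*, 22(1).

S. Pankratov and D. Alistarh. 2025. Speculative decoding speed-of-light: Optimal lower bounds via branching random walks. arXiv:2512.11718.

T. Shi, L. Huang, and L. Lee. 2017. Fast(er) exact decoding and global training for transition-based dependency parsing via a minimal feature set. In *EMNLP*.

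M. Stern, N. Shazeer, and J. Uszkoreit. 2018. Blockwise parallel decoding for deep autoregressive models. In *NeurIPS*.

L. Valiant. 1975. Parallelism in comparison problems. *SIAM Journal on Computing*, 4(3).
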